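\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\def\bfx{{\bf x}}
\def\bff{{\bf f}}
\def\R{\mathbb{R}}
\def\D{{\cal D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}
\title{Kolmogorov-H\"older Functions with Given Inner Functions can be
Recovered Uniformly at Almost the Univariate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exponent at which a Kolmogorov superposition can be recovered from its values in the
uniform norm. Let $f=\sum_{q=1}^m g_q(z_q)$, where the inner maps $z_q$ take values in $[0,1]$
and are arbitrary but given. The Kolmogorov superposition theorem has $m=2d+1$.
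We first show that for every $\epsilon>0$ there are at most $Cn^{1+\epsilon}$ pivotal points,
independent of $f$, from which a linear formula recovers $f$ with uniform error at most
$Cn^\epsilon\sum_q\omega(g_q,1/n)$. The constant $C$ depends only on $m$ and $\epsilon$, but we do
not bound it by a polynomial in $m$. Hence $N$ values give the error $O(N^{-\alpha+\epsilon})$ in
every dimension when the outer functions are H\"older of order $\alpha$. General sampling
theory gives only $O(N^{-\alpha+1/2})$. The result follows from a theorem on arbitrary families
of $n$ bounded functions of which a bounded number are nonzero at each point. For these, up to a
polynomially small additive term, $O(n^{1+\epsilon})$ points reduce the usual loss $\sqrt n$ to
$n^\epsilon$. Finally, an example with $16$ terms and monotone inner functions shows that
$\epsilon$ cannot be dropped in general.
\end{abstract}

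\section{Introduction}
A scheme for approximating a function of $d$ variables needs basis functions, and it needs
function values to determine their coefficients. For Lipschitz functions on $[0,1]^d$, an error
of order $1/n$ takes about $n^d$ of each. This is the curse of dimensionality. Structural
assumptions can make the number of basis functions much smaller. It is a separate question whether
they reduce the number of function values equally. In this paper we study that question for the
structure given by the Kolmogorov superposition theorem (KST).

\begin{theorem}[Kolmogorov \cite{K57}, Lorentz \cite{L66}]
There are numbers $\lambda_1,\dots,\lambda_d\in(0,1]$ and continuous increasing functions
$\phi_0,\dots,\phi_{2d}:[0,1]\to[0,1]$ such that each $f\in C([0,1]^d)$ can be written, with some
$g\in C[0,d]$, as
\begin{equation}
\label{kst}
f(\bfx)=\sum_{q=0}^{2d}g\Big(\sum_{i=1}^d\lambda_i\phi_q(x_i)\Big).
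\end{equation}
\end{theorem}

Lai and Shen \cite{LS21,LS24} call $f$ Kolmogorov-Lipschitz (KL) or Kolmogorov-H\"older (KH) if
the outer function $g$ is Lipschitz or H\"older. Putting linear B-splines in place of $g$, they
obtain $O(nd)$ functions called KB-splines, which approximate a KH function of order $\alpha$
uniformly with error $O(n^{-\alpha})$. They then propose that $O(nd)$ function values suffice too,
taken at \emph{pivotal points} that do not depend on $f$. They select these points by matrix cross
approximation. Their experiments and their error estimate concern smoothed KB-splines and a
root mean square error, and the estimate assumes in addition that $f\in C^2$.

For a mean square error, the existence of $O(nd)$ points with error $O(n^{-\alpha})$ follows
from an inequality of Temlyakov \cite{T21}. The uniform norm, in which the KST and the
approximation theorems of \cite{LS21} are stated, is harder. Interpolation from an
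$n$-dimensional space at points of maximal volume can lose a factor of order $n$
(cf. \cite{N88}). Kashin, Konyagin and Temlyakov \cite{KKT23} showed that $O(n)$ points determine
the uniform norm on such a space up to a factor $O(\sqrt n)$. The corresponding recovery theorem
is the following.

\begin{theorem}[Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU}]
\label{kpuu}
For every $n$-dimensional space of bounded functions on a set, there is a projection onto this
space that uses at most $2n$ function values and has uniform norm at most $C\sqrt n$, where $C$ is
an absolute constant.
\end{theorem}

See \cite{DT26,KU26} for recent surveys. For a general space, polynomially many points do not
improve the exponent $1/2$. Indeed, given $N$ points of $\{-1,1\}^n$, some linear form with
coefficients $\pm1$ is $O(\sqrt{n\log 2N})$ at all of them, while its maximum is $n$.

For KH functions, Theorem~\ref{kpuu} gives the error $O(N^{-\alpha+1/2})$ from $N$ values. This is
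half of the proposed exponent for KL functions, and it is no information when $\alpha\le1/2$.
A product grid adapted to the $\phi_q$ gives $O(N^{-\alpha/d})$. We know of no earlier bound that
is better than both for all inner functions.

We prove that the correct exponent is $\alpha$, for all inner functions and in every dimension.
Only one property of KB-splines is used: the number of them that are nonzero at a point is bounded
independently of $n$. We show that this property alone replaces $\sqrt n$ by $n^\epsilon$, at the
price of $O(n^{1+\epsilon})$ points and a polynomially small additive error. Our constants depend
on the number of terms in the superposition. Thus we obtain a dimension independent rate, but not
the constants quadratic in $d$ that \cite{LS21} also asks for.

When every point evaluation is a difference of two coefficients, such a statement is the classical
theorem that a graph on $n$ vertices has a spanner with $O(n^{1+1/k})$ edges and stretch $2k-1$
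\cite{ADDJS}. With three or more coefficients there are no paths to follow, and we use
least squares projections instead. Several ingredients have earlier relatives. The projections
extend the backfitting algorithm for additive models \cite{BHT89}. Cutting a graph into pieces
with few large eigenvalues is an idea of Arora, Barak and Steurer \cite{ABS}. Frobenius norms
were used to bound the kernels of sparse real matrices in \cite{BDWY}. Our induction over sets of
terms is modeled on the graded algebras of many-body spectral theory \cite{ABG}. No result of
these works is needed in the proofs.

In Section~\ref{sec2} we state the general theorem and deduce the recovery rates. In
Section~\ref{sec3} we find, in any set of data locations, a large subset on which averaging mixes
quickly. In Section~\ref{sec4} we use this to annihilate the data matrix by a short sequence of
local projections. The pivotal points are selected in Section~\ref{sec5}. In Section~\ref{sec6}
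we show that some loss is unavoidable and close with a few remarks.

\section{Uniform Recovery via Pivotal Points}
\label{sec2}
\begin{definition}
Functions $b_1,\dots,b_n:X\to[-1,1]$ on a nonempty set $X$ have overlap $m$ if at most $m$ of
them are nonzero at each point of $X$.
\end{definition}

No continuity, linear independence or regularity of the supports is assumed. Our main result is
the following.

\begin{theorem}
\label{main}
For $m\ge1$ and $\epsilon,K>0$ there is a constant $C=C(m,\epsilon,K)$ with the following
property. If $b_1,\dots,b_n$ have overlap $m$, then there are a nonempty set $\D\subset X$ and
functions $w_y:X\to\R$, $y\in\D$, such that
$$
|\D|\le Cn^{1+\epsilon},\qquad \sum_{y\in\D}|w_y(x)|\le n^\epsilon\quad(x\in X),
$$
and every $s=\sum_jc_jb_j$ satisfies
\begin{equation}
\label{reproduce}
\Big|s(x)-\sum_{y\in\D}w_y(x)s(y)\Big|\le n^{-K}\|c\|_\infty\quad(x\in X).
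\end{equation}
\end{theorem}

The proof takes Sections~\ref{sec3}--\ref{sec5}. Let us first give the consequences.

\subsection{Kolmogorov-H\"older Functions}
Fix any maps $z_1,\dots,z_m:X\to[0,1]$ and consider the functions
\begin{equation}
\label{super}
f(x)=\sum_{q=1}^mg_q(z_q(x)),\qquad g_q\in C[0,1].
\end{equation}
Formula (\ref{kst}) is the case $m=2d+1$, with the inner sums divided by $d$ and
$g_q(t)=g(dt)$. We write $\omega(g,h)$ for the modulus of continuity.

\begin{theorem}
\label{recover}
For $m\ge1$ and $\epsilon>0$ there is $C=C(m,\epsilon)$ such that the following holds for all
$z_1,\dots,z_m$ and $n\ge1$. There is a linear operator ${\cal I}_n$ of uniform norm at most
$Cn^\epsilon$, using function values at no more than $Cn^{1+\epsilon}$ fixed points, such that
every $f$ of the form (\ref{super}) satisfies
$$
\|f-{\cal I}_nf\|_\infty\le Cn^\epsilon\sum_{q=1}^m\omega(g_q,1/n).
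$$
\end{theorem}
\begin{proof}
Let $B_0,\dots,B_n$ be the linear B-splines with knots $j/n$. The $m(n+1)$ functions $B_j(z_q)$
have overlap $2m$. Apply Theorem~\ref{main} to them with $K=1$, fix $y_0\in\D$, and put
$$
{\cal I}_nf=\sum_{y\in\D}f(y)w_y+f(y_0)\Big(1-\sum_{y\in\D}w_y\Big).
$$
Since $1=\sum_jB_j(z_1)$, (\ref{reproduce}) gives $|1-\sum_yw_y|\le1/n$. The norm bound follows.

The operator reproduces constants, so we may assume that $g_q(0)=0$ for all $q$. Put
$\omega=\sum_q\omega(g_q,1/n)$. Then $|g_q|\le n\omega$ and $|f|\le n\omega$. The function
$s=\sum_{q,j}g_q(j/n)B_j(z_q)$ satisfies $|f-s|\le\omega$. By (\ref{reproduce}) it also satisfies
$|s-\sum_ys(y)w_y|\le\omega$. Hence $|f-{\cal I}_nf|\le(3+\sum_y|w_y|)\,\omega$.
\end{proof}

For $0<\alpha\le1$, let ${\rm KH}_\alpha$ consist of the functions (\ref{super}) with
$|g_q(t)-g_q(t')|\le|t-t'|^\alpha$ for all $q$. The smallest error attainable from $N$ values is
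$$
r_N(\alpha)=\inf_{x_1,\dots,x_N\in X}\ \inf_{\Phi:\R^N\to\R^X}\ \sup_{f\in{\rm KH}_\alpha}
\|f-\Phi(f(x_1),\dots,f(x_N))\|_\infty .
$$
If $f\in{\rm KH}_\alpha$ vanishes at the chosen points, then $f$ and $-f$ have the same data, so
the supremum is at least $\|f\|_\infty$.

\begin{corollary}
\label{rate}
For all inner maps and all $\epsilon>0$, we have
$r_N(\alpha)\le C(m,\epsilon)N^{-\alpha+\epsilon}$. If the range of $z_1$ contains an interval,
as it does in (\ref{kst}), then
$$
\lim_{N\to\infty}\frac{\log r_N(\alpha)}{\log N}=-\alpha .
$$
Both statements remain true if all the outer functions are required to be equal.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{recover} with $\epsilon/2$ and the largest $n$ that $N$
points allow. (For bounded $N$, one value already gives error at most $m$.) Next let the range of
$z_1$ contain an interval of length $\ell$. It has an open subinterval $(t_0-h,t_0+h)$, with
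$2h=\ell/(mN+1)$, that avoids the $mN$ numbers $z_q(x_i)$. Take every $g_q(t)$ to be
$(h-|t-t_0|)_+^\alpha$. Then $f(x_i)=0$ for all $i$, and $\|f\|_\infty\ge h^\alpha$.
\end{proof}

\subsection{Two Further Consequences}
Smoother outer functions are treated in the same way. Suppose that the $g_q$ have derivatives of
orders $0,\dots,k$ bounded by $1$. Replacing them by their Taylor polynomials of degree $k-1$ on
$n$ equal intervals gives error at most $mn^{-k}$. This uses $mkn$ functions of overlap $mk$, with
coefficients bounded by $1$. Theorem~\ref{main} with $K=k$ then gives the recovery rate
$O(N^{-k+\epsilon})$. The case $k=2$ is the class studied in \cite{LS24}.

Theorem~\ref{main} also shows that the examples behind the factor $\sqrt n$, namely large families
of almost orthogonal vectors, have no economical sparse description.

\begin{corollary}
\label{orth}
Fix $m,\epsilon,K$ and let $n$ be sufficiently large. Let $v_1,\dots,v_n$ be vectors of norm at
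most $n^K$ in a real Hilbert space. Let $u_x$, $x\in X$, be unit vectors, each a combination of at
most $m$ of the $v_j$ with coefficients in $[-1,1]$. If
$|\langle u_x,u_y\rangle|\le n^{-2\epsilon}$ for $x\ne y$, then
$|X|\le C(m,\epsilon,K)n^{1+\epsilon}$.
\end{corollary}
\begin{proof}
Write $u_x=\sum_jb_j(x)v_j$ and apply Theorem~\ref{main} with $K+1$. If some $x$ were not in $\D$,
then (\ref{reproduce}) with $c_j=\langle v_j,u_x\rangle$ would give $1\le n^{-\epsilon}+n^{-1}$.
\end{proof}

In the language of linear data structures (cf. \cite{DGW}), answering the queries
$\langle u_x,\cdot\rangle$ with a constant number of probes and coefficients of this size takes
almost one memory cell per query.

\section{Cells and Averaging Operators}
\label{sec3}
We turn to the preparations for Theorem~\ref{main}. Write $[m]=\{1,\dots,m\}$. By listing the
nonzero functions at each point, and adding zero weights if necessary, we have
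\begin{equation}
\label{rows}
\sum_jc_jb_j(x)=\sum_{q=1}^ma_q(x)\,c_{j_q(x)},\qquad |a_q(x)|\le1,\quad j_q(x)\in[n].
\end{equation}
The letters $S,S',T,T'$ will denote nonempty subsets of $[m]$.

\subsection{A Regular Subset of the Data Locations}
Let $Y\subset X$ be finite and nonempty. Join $x,y\in Y$ if $j_q(x)=j_q(y)$ for some $q\in S$.
We call the connected components the \emph{$S$-cells} of $Y$, and we write $\beta_S(Y)$ for the
size of the largest one. There are at most $n$ such cells. If $S\subset T$, then each $T$-cell is a
union of $S$-cells. Also $\beta_S(Y')\le\beta_S(Y)$ for $Y'\subset Y$.

\begin{lemma}
\label{regular}
Let $\kappa\ge1$. Every finite nonempty $X_0\subset X$ has subsets $Y_0\subset Y$ with
$$
|Y|\ge|X_0|^{1-2^m/\kappa},\qquad |Y_0|\ge|Y|/2,
$$
and with the following property. Let $\rho=2^{-i}$ for an integer $i\ge2m+2$. Let $U$ be a union
of $S$-cells of $Y$ and $V$ a union of $S'$-cells of $Y$. If
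$|U|+|V|\le\rho^{2\kappa}\beta_{S\cup S'}(Y)$, then
\begin{equation}
\label{small}
|U\cap V\cap Y_0|\le\rho\,(|U|+|V|).
\end{equation}
\end{lemma}
\begin{proof}
Choose a nonempty $Y\subset X_0$ that maximizes $|Y|^\kappa/\prod_S\beta_S(Y)$. Comparison with
$X_0$ gives $|Y|^\kappa\ge|X_0|^{\kappa-2^m}$. Comparison with a nonempty $Y'\subset Y$ gives
\begin{equation}
\label{extremal}
(|Y'|/|Y|)^\kappa\le\beta_T(Y')/\beta_T(Y)\quad\hbox{for every }T.
\end{equation}

Fix $S,S',\rho$ and put $T=S\cup S'$. Call a pair $(U,V)$ bad if it satisfies the hypotheses of
the lemma and $|U\cap V|>\rho(|U|+|V|)$. Take a maximal family of bad pairs $(U_l,V_l)$ in which
the $U_l$ are pairwise disjoint and the $V_l$ are pairwise disjoint. Put
$$
Y'=\bigcup_l(U_l\cap V_l),\qquad Z=\bigcup_l(U_l\cup V_l).
$$
Two points of $Y'$ with the same $j_q$ lie in the same $U_l$ if $q\in S$, and in the same $V_l$ if
$q\in S'$. So each $T$-cell of $Y'$ lies in a single $U_l\cap V_l$, and has at most
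$\rho^{2\kappa}\beta_T(Y)$ points. By (\ref{extremal}), $|Y'|\le\rho^2|Y|$. Since the pairs are
bad, $|Z|\le|Y'|/\rho\le\rho|Y|$.

Let $Y_0$ be $Y$ with all these sets $Z$ removed. At most
$4^m\sum_{i\ge2m+2}2^{-i}|Y|=|Y|/2$ points are removed. Given $(U,V)$ as in the lemma, the pair
$(U\setminus\bigcup U_l,\ V\setminus\bigcup V_l)$ is not bad, by maximality. Its intersection
contains $U\cap V\cap Y_0$, which proves (\ref{small}).
\end{proof}

\subsection{Products of Averages}
From here to the end of Section~\ref{sec4}, we fix $\kappa$, $Y$ and $Y_0$ as in
Lemma~\ref{regular} and put $N=|Y|$. All cells are cells of $Y$, even when we later pass to
subsets. Norms without subscripts are the Euclidean norm and the associated operator norm. For
$\Omega\subset Y$, multiplication by the indicator of $\Omega$ is denoted by $1_\Omega$.

Let $E_S$ replace a function on $Y$ by its mean on each $S$-cell, and put $L_S=1_{Y_0}E_S$. A
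\emph{word} is a product $W=L_{S_l}\cdots L_{S_1}$, and its \emph{support} is
$S_1\cup\dots\cup S_l$. The empty word is the identity. Words have nonnegative entries and are
contractions in the Euclidean and uniform norms. A word with support in $T$ is block diagonal with
respect to the $T$-cells, and satisfies
\begin{equation}
\label{sub}
WE_Th\le E_Th,\qquad E_TWh\le E_Th\qquad(h\ge0).
\end{equation}

\begin{lemma}
\label{mix}
There is $A=A(m,\kappa)\ge1$ with the following property. If $W_1,\dots,W_t$ are words of any
lengths with support $T$, and $N\ge2^t$, then
$$
W_t\cdots W_1h\le(t+1)N^{A/t}E_Th\qquad(h\ge0).
$$
\end{lemma}
\begin{proof}
We first show that, for a suitable $A$, every word $W$ with support $T$ satisfies
\begin{equation}
\label{smooth}
\|(Wh-\eta^{-A}E_Th)_+\|\le\eta\|h\|\qquad(h\ge0,\ 0<\eta\le1/2).
\end{equation}

\emph{Two letters.} Let $W=L_SL_{S'}$ and $T=S\cup S'$. We may work on one $T$-cell $B$, on which
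$h$ has mean $\bar h>0$. Let $\rho$ be the largest power of $2$ not exceeding
$\min(\eta^2/4,2^{-2m-2})$, and put
$$
\tau=\rho^{2\kappa}/2,\qquad v=(E_{S'}h-\bar h/\tau)_+,\qquad u=(E_S1_{Y_0}v-\bar h/\tau)_+ .
$$
By Markov's inequality, each of $u$ and $v$ is nonzero on at most $\tau|B|$ points. So
(\ref{small}) applies to $U_r=\{u>r\}$ and $V_s=\{v>s\}$ for all $r,s>0$. Now
$$
\langle u,1_{Y_0}v\rangle=\int_0^\infty\!\!\int_0^\infty|U_r\cap V_s\cap Y_0|\,dr\,ds .
$$
Bound the integrand by $|U_r|$ where $s<\sqrt\rho\,r$, by $|V_s|$ where $r<\sqrt\rho\,s$, and by
(\ref{small}) elsewhere. Since $\int_0^\infty r|U_r|\,dr=\|u\|^2/2$, and likewise for $v$, the
integral is at most $\sqrt\rho\,(\|u\|^2+\|v\|^2)$. The same holds for positive multiples of $u$
and $v$, so it is at most $2\sqrt\rho\,\|u\|\|v\|$. Therefore
$$
\|u\|^2\le\langle u,E_S1_{Y_0}v\rangle=\langle u,1_{Y_0}v\rangle\le\eta\|u\|\|h\|.
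$$
Since $Wh\le2\bar h/\tau+u$, this proves (\ref{smooth}) with an exponent $A_0=A_0(m,\kappa)$.

\emph{Longer words.} A single letter satisfies (\ref{smooth}) with exponent $0$. Suppose that a
nonempty word $W$ with support $T'$ satisfies it with exponent $A'$, and consider $L_SW$. If
$S\subset T'$, then $L_SW$ satisfies it with the same exponent, by (\ref{sub}). Otherwise put
$\sigma=\eta^2$. As $Wh$ vanishes off $Y_0$, we have
$$
Wh\le\sigma^{-A'}L_{T'}h+h',\qquad h'\ge0,\quad\|h'\|\le\sigma\|h\|.
$$
Apply $L_S$, and use the two-letter case with $\sigma^{A'+1}$ in place of $\eta$. We get
$$
L_SWh\le\sigma^{-A'-A_0(A'+1)}E_{S\cup T'}h+h'',\qquad\|h''\|\le2\sigma\|h\|\le\eta\|h\|.
$$
Thus the exponent increases only when the support grows. This happens fewer than $m$ times, so
(\ref{smooth}) holds with $A$ independent of the length.

\emph{Iteration.} By linearity we may assume that $h$ vanishes off one $T$-cell. Put
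$\eta=N^{-1/t}$, $h_0=h$ and $h_i=(W_ih_{i-1}-\eta^{-A}E_Th_{i-1})_+$. By (\ref{sub}) and
induction,
$$
E_Th_i\le E_Th,\qquad W_i\cdots W_1h\le i\eta^{-A}E_Th+h_i .
$$
Finally, (\ref{smooth}) gives $h_t\le\|h_t\|\le\|h\|/N\le E_Th$ on the cell.
\end{proof}

\section{Annihilation via Local Least Squares}
\label{sec4}
Let $M_T$ be the data matrix of the terms in $T$, with a separate coefficient vector
$c^q\in\R^n$ for each term:
$$
(M_Tc)(x)=\sum_{q\in T}a_q(x)\,c^q_{j_q(x)},\qquad x\in Y,\quad c=(c^q)_{q\in T}.
$$
We assume $N\ge\max(m,2)$, so that $\|M_T\|\le\sqrt{mN}\le N$. To keep track of coefficients, put
$$
\|f\|_{T,\Omega}=\inf\{\|c\|:\ f=M_Tc\hbox{ on }\Omega\}\in[0,\infty].
$$
This quantity is subadditive in $f$. It does not increase when $T$ grows or $\Omega$ shrinks, and
\begin{equation}
\label{coef}
\|1_\Omega f\|\le N\|f\|_{T,\Omega}.
\end{equation}

\subsection{Steps and Sweeps}
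A step subtracts a least squares fit of low dimension on each cell, and then discards some points.

\begin{definition}
Let $\Omega'\subset\Omega\subset Y_0$, $k\ge1$ and $H\ge0$. A step from $\Omega$ to $\Omega'$ of
type $S$, size $k$ and height $H$ is an operator $1_{\Omega'}(I-\Pi)$, where $\Pi$ is an orthogonal
projection on $\R^Y$ such that, for all $f$,
\begin{enumerate}
\item[(S1)] $\Pi$ is block diagonal with respect to the $S$-cells, with blocks of rank at most $k$;
\item[(S2)] $\Pi f$ vanishes off $\Omega$, and $\|\Pi f\|_{S,\Omega}\le N^H\|f\|$;
\item[(S3)] $|\Pi f|^2\le kE_S|f|^2$ on $\Omega'$.
\end{enumerate}
A $T$-sweep from $\Omega_0$ to $\Omega_J$ of height $H$ is a product
$Q=Q_J\cdots Q_11_{\Omega_0}$, $J\ge0$, where $Q_i=1_{\Omega_i}(I-\Pi_i)$ is a step from
$\Omega_{i-1}$ to $\Omega_i$ of type $S_i\subset T$, size $k_i$ and height $H$. Its cost is
$\Lambda=\prod_i4k_i$, its loss is $|\Omega_0\setminus\Omega_J|/N$, and its corrections are the
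operators $P_i=\Pi_iQ_{i-1}\cdots Q_11_{\Omega_0}$.
\end{definition}

The operators $Q$ and $P_i$ are Euclidean contractions. They are block diagonal with respect to
the $T$-cells and use only the values on $\Omega_0$. By telescoping,
\begin{equation}
\label{telescope}
Qf=1_{\Omega_J}\Big(f-\sum_iP_if\Big).
\end{equation}
Below, an \emph{average} of words means a convex combination of words.

\begin{lemma}
\label{sweep}
Let $Q$ be a $T$-sweep from $\Omega$ to $\Omega'$ of height $H$ and cost $\Lambda\le N$.
\begin{enumerate}
\item[(a)] There is an average $W$ of words with $|Qf|^2\le\Lambda W|f|^2$ for all $f$.
\item[(b)] Let $P=\sum_{i\in{\cal J}}P_i$ for a nonempty set ${\cal J}$ of indices, and let
$S\supset\bigcup_{i\in{\cal J}}S_i$. Then $\|P\|\le N$ and, for all $f$,
$$
\|Pf\|_{S,\Omega'}\le N^{H+1}\|1_\Omega f\|,\qquad 1_{\Omega'}|Pf|^2\le\Lambda^2W|f|^2 .
$$
Here $W$ is an average of words with support in $T$, each containing a letter $L_{S_i}$ with
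$i\in{\cal J}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (S3), $|Q_if|^2\le4k_i\cdot\frac12(I+L_{S_i})|f|^2$. Composing these inequalities gives (a). It
also gives $1_{\Omega'}|P_if|^2\le\Lambda L_{S_i}W_i|f|^2$ for an average $W_i$ of words. Now
(b) follows from (S2), the Cauchy-Schwarz inequality and $J^2\le4^J\le\Lambda\le N$.
\end{proof}

The main result of this section says that a cheap sweep annihilates the data matrix to any
prescribed polynomial accuracy.

\begin{theorem}
\label{annihilate}
For every $T$, $0<\epsilon<1$ and $K>0$, there are $H$ and $N_0$, depending only on
$m,\kappa,\epsilon,K$, such that the following holds when $N\ge N_0$. From every
$\Omega\subset Y_0$ there starts a $T$-sweep $Q$ of height $H$, cost at most $N^\epsilon$ and loss
at most $\epsilon$, with
$$
\|QM_T\|\le N^{-K}.
$$
\end{theorem}

We need two more lemmas. The first finishes a sweep once the remainder has low numerical rank on
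every cell.

\begin{lemma}
\label{finish}
Let $Q$ be a $T$-sweep from $\Omega$ to $\Omega'$ of height $H$ and cost at most $N$. Let $r\ge1$
and $0<\gamma<1$. Suppose that for every $T$-cell $B$, the matrix $1_BQM_T$ is within $N^{-K}$ of a
matrix of rank at most $r$. Then there is a step $Q'$ from $\Omega'$ of type $T$, size $r/\gamma$
and height $H+K+3$, discarding at most $\gamma N$ points, with $\|Q'QM_T\|\le N^{-K}$.
\end{lemma}
\begin{proof}
Both $Q$ and $M_TM_T^\top$ are block diagonal with respect to the $T$-cells. Let $\Pi$ be the
spectral projection of $(QM_T)(QM_T)^\top$ for the eigenvalues greater than $N^{-2K}$. Then $\Pi$
is block diagonal with blocks of rank at most $r$, its range vanishes off $\Omega'$, and
$\|(I-\Pi)QM_T\|\le N^{-K}$.

Each $\Pi f$ equals $QM_Tc$ for some $c$ with $\|c\|\le N^K\|f\|$. By (\ref{telescope}) and
Lemma~\ref{sweep}(b),
$$
\|\Pi f\|_{T,\Omega'}\le(1+N^{H+2})\|c\|\le N^{H+K+3}\|f\|.
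$$
In each cell $B$, discard the points with $\Pi(x,x)>r/(\gamma|B|)$. There are at most $\gamma|B|$
of them, since the trace of the block is at most $r$. At the remaining points,
$|\Pi f(x)|^2\le\Pi(x,x)\sum_{y\in B}|f(y)|^2\le(r/\gamma)(E_T|f|^2)(x)$.
\end{proof}

\subsection{Eliminating One Term}
Let $|T|\ge2$. A function in the range of $M_T$ is a sum $\sum_{p\in T}f_p$ in which $f_p$ does
not use the term $p$. The $f_p$ may be much larger than their sum, and this is the main
difficulty. We shall follow these summands through a sweep, choosing them anew so that they are
bounded by averages of the old ones. For a tuple $\bff=(f_p)_{p\in T}$ of functions on $Y$, write
$$
\Sigma\bff=\sum_pf_p,\qquad|\bff|^2=\sum_p|f_p|^2,\qquad
\|\bff\|_\Omega=\sum_p\|f_p\|_{T\setminus p,\Omega}.
$$

\begin{lemma}
\label{stage}
Assume Theorem~\ref{annihilate} for the proper subsets of $T$. Let $q\in T$, $0<\delta<1/2$ and
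$K'>0$. There is $H'$ such that, for all large $N$ and all $\Omega\subset Y_0$, the following
objects exist. The first is a $T$-sweep $Q$ from $\Omega$ to some $\Omega'$, of height $H'$, cost
at most $4N^\delta$ and loss at most $m\delta$. The second is a linear map $R$ on tuples, block
diagonal with respect to the $T$-cells. For all $\bff$ they satisfy
\begin{enumerate}
\item[(i)] $|R\bff|^2\le N^{5\delta}W|\bff|^2$, where $W$ is a fixed average of words whose
supports contain $q$ and lie in $T$;
\item[(ii)] $\|R\bff\|_{\Omega'}\le N^{H'}\|\bff\|_\Omega$;
\item[(iii)] $\|Q\Sigma\bff-\Sigma R\bff\|\le N^{-K'}\|\bff\|_\Omega$.
\end{enumerate}
Both $H'$ and the lower bound on $N$ depend only on $m,\kappa,\delta,K'$.
\end{lemma}
\begin{proof}
All sweeps taken from Theorem~\ref{annihilate} in this proof have $\epsilon=\delta$. For each
$p\in T\setminus q$, take a $(T\setminus p)$-sweep $Q^p$ from $\Omega$ to $\Omega^p$ with
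$\|Q^pM_{T\setminus p}\|\le N^{-K'-1}$. Let $H_1$ bound their heights. Let $D_p$ be the sum of
those corrections of $Q^p$ whose type contains $q$, and let $D_p'$ be the sum of the others. By
(\ref{telescope}),
\begin{equation}
\label{split}
f_p=D_pf_p+D_p'f_p+Q^pf_p\quad\hbox{on }\Omega^*:=\bigcap_{p\ne q}\Omega^p .
\end{equation}
Next take a $(T\setminus q)$-sweep $Q$ from $\Omega^*$ to $\Omega'$ with
$\|QM_{T\setminus q}\|\le N^{-K'-H_1-3}$. Let $H_2$ be its height and $P$ the sum of its
corrections. A preliminary step with $\Pi=0$ and size $1$ makes it a sweep from $\Omega$, with the
stated cost and loss. Define
$$
h=1_{\Omega^*}\sum_{p\ne q}D_pf_p,\qquad
(R\bff)_p=1_{\Omega'}D_pf_p\quad(p\ne q),\qquad (R\bff)_q=-1_{\Omega'}Ph .
$$
Then $R$ is block diagonal, and $\Sigma R\bff=Qh$ by (\ref{telescope}).

By Lemma~\ref{sweep}(b), $1_{\Omega^*}|D_pf_p|^2\le N^{2\delta}W_p|\bff|^2$, where $W_p$ is an
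average of words whose supports contain $q$ and lie in $T$. (If $D_p=0$, take $W_p=L_{\{q\}}$.)
Hence $|h|^2\le m^2N^{2\delta}\overline W|\bff|^2$, where $\overline W$ is the mean of the $W_p$.
The same lemma gives $|(R\bff)_q|^2\le N^{2\delta}W'|h|^2$ for an average $W'$ of words with
support in $T$. Adding these bounds proves (i), once $N^\delta\ge m+m^2$.

By Lemma~\ref{sweep}(b) and (\ref{coef}),
$$
\|(R\bff)_p\|_{T\setminus p,\Omega'}\le N^{H_1+2}\|f_p\|_{T\setminus p,\Omega}\quad(p\ne q),
\qquad\|h\|\le N^2\|\bff\|_\Omega ,
$$
and so $\|(R\bff)_q\|_{T\setminus q,\Omega'}\le N^{H_2+3}\|\bff\|_\Omega$. This proves (ii) with
$H'=H_1+H_2+4$.

For (iii), (\ref{split}) gives
$$
\Sigma\bff-h=\Big(f_q+\sum_{p\ne q}D_p'f_p\Big)+\sum_{p\ne q}Q^pf_p\quad\hbox{on }\Omega^* .
$$
The last sum has norm at most $N^{-K'-1}\|\bff\|_\Omega$. The function in parentheses does not use
the term $q$. More precisely, by Lemma~\ref{sweep}(b) and (\ref{coef}), its
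$\|\cdot\|_{T\setminus q,\Omega^*}$ is at most $N^{H_1+2}\|\bff\|_\Omega$. Its image under $Q$
therefore has norm at most $N^{-K'-1}\|\bff\|_\Omega$. Since $Q$ is a contraction that uses only
the values on $\Omega^*$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{annihilate}]
We use induction on $|T|$. If $|T|=1$, then $1_BM_T$ has at most one nonzero column for each cell
$B$. Apply Lemma~\ref{finish} to the empty sweep with $r=1$ and $\gamma=\epsilon$.

Let $|T|\ge2$. With $A$ from Lemma~\ref{mix}, put
$$
t=\lceil8A/\epsilon\rceil,\qquad l=\lceil10(K+3)/\epsilon\rceil,\qquad
\nu=|T|\,t\,l,\qquad\delta=\frac{\epsilon}{100m\nu}.
$$
Apply Lemma~\ref{stage} $\nu$ times. Start from $\Omega$, begin each application on the final set
of the previous one, and let $q$ run cyclically through $T$. Denote the objects from the $i$th
application by $Q^{(i)}$, $R_i$ and $H_i'$. In that application take
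$K'=K+2+H_1'+\dots+H_{i-1}'$. None of these parameters depends on $N$, and we take $N$ large in
terms of them. Put $Q=Q^{(\nu)}\cdots Q^{(1)}$.

Choose a permutation $\pi$ of $T$ without fixed points, and let $\iota c$ be the tuple with entries
$M_{\{\pi p\}}c^{\pi p}$. Then $\Sigma\iota=M_T$, $\|\iota\|\le N$ and
$\|\iota c\|_\Omega\le\sqrt m\,\|c\|$. By (ii), (iii) and the choice of $K'$, each application
makes an error of at most $\sqrt m\,N^{-K-2}\|c\|$. As sweeps are contractions,
\begin{equation}
\label{follow}
\|QM_T-\Sigma R_\nu\cdots R_1\iota\|\le\nu\sqrt m\,N^{-K-2}.
\end{equation}

Divide $R_\nu\cdots R_1$ into $l$ products of $|T|t$ consecutive factors, and let ${\cal R}$ be one
of these products. In a full cycle every $q\in T$ occurs. So by (i), $|{\cal R}\bff|^2$ is at most
$N^{5\delta|T|t}$ times an average of expressions $W_t\cdots W_1|\bff|^2$, in which every $W_i$ has
support $T$. Lemma~\ref{mix} gives
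$$
|{\cal R}\bff|^2\le(t+1)N^{\epsilon/20+\epsilon/8}E_T|\bff|^2\le N^{\epsilon/4}E_T|\bff|^2 .
$$
Consider the block of ${\cal R}$ on a $T$-cell $B$. It has at most $m|B|$ rows, and by the last
inequality each row has squared norm at most $N^{\epsilon/4}/|B|$. Its squared Frobenius norm is
thus at most $mN^{\epsilon/4}$. With $k=\lceil N^{\epsilon/2}\rceil$, the singular value
decomposition writes the block as a matrix of rank at most $k$ plus a matrix of norm at most
$\sqrt m\,N^{-\epsilon/8}\le N^{-\epsilon/10}$.

The product of the $l$ blocks differs from the product of their small parts by a matrix of rank at
most $lk$. Hence the block of $R_\nu\cdots R_1$ on $B$ is within
$N^{-l\epsilon/10}\le N^{-K-3}$ of a matrix of rank at most $lk$. By (\ref{follow}), $1_BQM_T$ is
within $(\nu+1)\sqrt m\,N^{-K-2}\le N^{-K}$ of such a matrix.

Now apply Lemma~\ref{finish} with $r=lk$ and $\gamma=\epsilon/2$. The resulting sweep has cost at
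most $(4N^\delta)^\nu\cdot8lk/\epsilon\le N^\epsilon$ and loss at most
$\nu m\delta+\epsilon/2\le\epsilon$. Its height is bounded independently of $N$.
\end{proof}

\section{Selection of the Pivotal Points}
\label{sec5}
We now prove Theorem~\ref{main}, and may assume $\epsilon\le1$. Say that a finite set
$\D\subset X$ \emph{covers} $x\in X$ if there are numbers $w_y$ with
$\sum_{y\in\D}|w_y|\le n^\epsilon$ such that
$$
\Big|s(x)-\sum_{y\in\D}w_ys(y)\Big|\le\tfrac12n^{-K}\|c\|_\infty
\quad\hbox{for all }s=\sum_jc_jb_j .
$$
A set covers its own points, and enlarging it preserves covering. Put $\delta=\epsilon/2$ and
$N_1=\lceil n^{1+\delta}\rceil$.

\begin{lemma}
\label{redundant}
If $n\ge n_0(m,\epsilon,K)$, then among any $N_1$ points of $X$, one is covered by the others.
\end{lemma}
\begin{proof}
We may assume that the points are distinct. Choose $\kappa$ so that
$(1+\delta)(1-2^m/\kappa)\ge1+\delta/2$. Lemma~\ref{regular} gives $Y$ and $Y_0$ with
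$n^{1+\delta/2}\le N\le n^2$. Apply Theorem~\ref{annihilate} with $T=[m]$, $\Omega=Y_0$, and with
$\delta/8$ and $K+1$ in place of $\epsilon$ and $K$. We obtain a sweep $Q$ of cost
$\Lambda\le n^{\delta/4}$, whose final set satisfies $|\Omega'|\ge N/4$.

Each $\Pi_i$ has at most $n$ blocks, so its rank is at most $nk_i$. By (\ref{telescope}), the
matrix $1_{\Omega'}-Q$ has rank at most $n\sum_ik_i\le n\Lambda$, and its norm is at most $2$.
Hence, for large $n$,
$$
{\rm trace}\,Q\ge|\Omega'|-2n^{1+\delta/4}\ge|\Omega'|/2 .
$$
The rows of $Q$ outside $\Omega'$ vanish, so $Q(x,x)\ge1/2$ for some $x$. Lemma~\ref{sweep}(a),
applied to the signs of this row, gives $\sum_y|Q(x,y)|\le\sqrt\Lambda$. By (\ref{rows}), the
restriction of $s$ to $Y$ is $M_{[m]}(c,\dots,c)$. Thus
$$
\Big|\sum_yQ(x,y)s(y)\Big|\le N^{-K-1}\sqrt{mn}\,\|c\|_\infty\le\tfrac14n^{-K}\|c\|_\infty .
$$
The numbers $w_y=-Q(x,y)/Q(x,x)$, $y\ne x$, have $\sum|w_y|\le2\sqrt\Lambda\le n^\epsilon$, and
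they show that $x$ is covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Round the weights $a_q(x)$ in (\ref{rows}) down to multiples of $n^{-K}/(2m)$. Let $F$ contain one
point for each combination of indices and rounded weights that occurs. Then
$|F|\le(n(4mn^K+2))^m$, and each $x\in X$ has a representative $x'\in F$ with
$|s(x)-s(x')|\le\frac12n^{-K}\|c\|_\infty$ for all $s$. It is therefore enough to cover $F$. If
$n<n_0$, take $\D=F$.

For $n\ge n_0$ we use random sampling as in Clarkson \cite{C95}. Let $F'\subset F$ be nonempty, and
draw $2N_1$ independent uniform points from $F'$. Fewer than $N_1$ of the draws fail to be covered
by the other draws, since $N_1$ such draws would contradict Lemma~\ref{redundant}. By symmetry, the
last draw is covered by the preceding ones with probability at least $1/2$. So some set of at most
$2N_1$ points covers half of $F'$. Repeating this for the uncovered points, we cover $F$ with at
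most $2N_1(1+\log_2|F|)\le Cn^{1+\epsilon}$ points.
\end{proof}

\section{The Factor $N^\epsilon$ Cannot Be Removed}
\label{sec6}
In this section $N$ is again the number of sample points. We show that Corollary~\ref{rate} is
false with $\epsilon=0$, even if a power of $\log N$ is allowed.

\begin{theorem}
\label{lower}
There are $c>0$ and $16$ maps $z_q(x_1,x_2)=\phi_q(x_1)+\psi_q(x_2)$ from $[0,1]^2$ to $[0,1]$,
with $\phi_q,\psi_q$ continuous and nondecreasing, such that for every $\alpha\in(0,1]$ and
infinitely many $N$,
$$
r_N(\alpha)\ge N^{-\alpha}\exp\big(c\alpha\sqrt{\log N}\big).
$$
\end{theorem}

We start from a hypergraph without short cycles, obtained by the deletion method of Erd\H{o}s
\cite{E59}, and from functions that decay along its trees. Such functions were used for sparse
matrices in \cite{GMM}.

\begin{lemma}
\label{tree}
Let $k\ge9$, $v=2^{3k^2}$ and $M=2^kv$. Put $v_1=v_2=v_3=v$ and $v_4=M$. There are indices
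$e_r\in\{0,\dots,v_r-1\}$, for $0\le e<M$ and $1\le r\le4$, with the following property. For each
$e^*$ there are real functions $\gamma_r$ on $\{0,\dots,v_r-1\}$ with
$|\gamma_1|,|\gamma_2|,|\gamma_3|\le1$ and $|\gamma_4|\le2^{-k}$, such that
$\sum_r\gamma_r(e_r)$ equals $3$ for $e=e^*$ and $0$ for all other $e$.
\end{lemma}
\begin{proof}
Take three disjoint sets of $v$ vertices, and choose $2M$ independent uniform triples with one
vertex in each set. In the incidence graph of triples and vertices, the expected number of cycles
through exactly $i$ triples is at most $(2M)^i(3v)^iv^{-2i}=(6\cdot2^k)^i$. The sum over
$2\le i\le2k+2$ is at most $v\le M$. Deleting one triple from each such cycle, we can keep $M$
triples $(e_1,e_2,e_3)$ whose incidence graph has no cycle of length at most $4k+4$. Put $e_4=e$.

Give a vertex at distance $2i+1$ from $e^*$ the value $(-1/2)^i$ if $i\le k$, and give all other
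vertices the value $0$. This defines $\gamma_1,\gamma_2,\gamma_3$. A triple at distance
$2i+2\le2k+2$ from $e^*$ has one vertex at distance $2i+1$ and two at distance $2i+3$. Its values
sum to $0$ if $i<k$ and to $\pm2^{-k}$ if $i=k$. More distant triples have sum $0$. Let $\gamma_4$
cancel these sums, with $\gamma_4(e^*)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For each $\ell\ge1$, apply Lemma~\ref{tree} with $k=10\ell$, and put
$$
a=4^{-\ell},\qquad h_r=\frac{a}{20Mv_r}.
$$
Choose disjoint closed intervals $I_0<\dots<I_{M-1}$ in $[a,2a]$, each parametrized linearly by
$t\in[0,1]$. Let $\theta_0(t)=\max(0,2t-1)$ and $\theta_1(t)=\min(1,2t)$. For $1\le r\le4$ and
$i\in\{0,1\}$, define on $I_e$
$$
\phi_{r,i}=a+h_r\big(2(ev_r+e_r)+\theta_i(t)\big),\qquad
\psi_{r,i}=a+h_r\big(2ev_r+\theta_i(t)\big).
$$
These values lie in $[a,1.1a]$. Do this for all $\ell$, interpolate linearly between the
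intervals, assign the value $0$ at $0$, and extend by constants on the right. The functions are
continuous and nondecreasing. Off the intervals they do not depend on $i$, because $\theta_0$ and
$\theta_1$ agree at $0$ and $1$. The $16$ inner maps are $\phi_{r,i}(x_1)+\psi_{r,i'}(x_2)$.

Fix $\ell$ and $N=M^2-1$. Any $N$ points miss one of the rectangles $I_{e^*}\times I_{j^*}$ of
level $\ell$. Take the $\gamma_r$ for this $e^*$. For $0\le u<v_r$, let $G_r$ be the hat function
of height $\frac12h_1^\alpha\gamma_r(u)$ on the interval of length $2h_r$ with left endpoint
$$
2a+2h_r\big((e^*+j^*)v_r+u\big),
$$
and let $G_r=0$ elsewhere. Since $h_4=2^{-k}h_1$, all heights are at most $h_r^\alpha/2$ in
absolute value. So $|G_r(t)-G_r(t')|\le|t-t'|^\alpha$, and the function
$$
f(x_1,x_2)=\sum_{r=1}^4\sum_{i,i'=0}^1(-1)^{i+i'}G_r\big(\phi_{r,i}(x_1)+\psi_{r,i'}(x_2)\big)
$$
belongs to ${\rm KH}_\alpha$.

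If $x_1$ or $x_2$ lies in none of the intervals, the terms cancel in pairs. If both lie in
intervals that are not both of level $\ell$, the arguments are at least $4a$ or less than $2a$.
Then $f=0$, since $G_r$ vanishes off $[2a,2.2a]$. On a rectangle $I_e\times I_j$ of level $\ell$,
the arguments are
$$
2a+2h_r\big((e+j)v_r+e_r\big)+h_r\big(\theta_i(t)+\theta_{i'}(t')\big).
$$
So $f=0$ there unless $e+j=e^*+j^*$. In that case
$f=\frac12h_1^\alpha\,\Theta(t,t')\sum_r\gamma_r(e_r)$, where $\Theta$ does not depend on $r$ and
$\Theta(\frac12,\frac12)=-2$. By Lemma~\ref{tree}, $f$ vanishes off $I_{e^*}\times I_{j^*}$, and
$\|f\|_\infty\ge3h_1^\alpha$. Hence
$$
r_N(\alpha)\ge3\Big(\frac{2^{8\ell}}{20(N+1)}\Big)^\alpha\ge\Big(\frac{2^{k/4}}{N}\Big)^\alpha .
$$
Since $\log_2N\le7k^2$, the theorem follows.
\end{proof}

We close with three remarks on the scope of these results.

\begin{remark}
The constant in Theorem~\ref{main} comes from an induction of depth $m$, and it is very large.
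Whether it can be made polynomial in $m$ is left open. The inner maps in Theorem~\ref{lower} are
not claimed to represent all continuous functions. In particular, we do not decide whether
$\epsilon$ can be dropped for the specific inner functions of Lorentz.
\end{remark}

\begin{remark}
The sweeps are needed only for the proof. Given the data matrix on a finite set of candidate
points, covering is a linear feasibility problem. So Section~\ref{sec5} finds $\D$ and the $w_y$ by
random sampling and linear programming. The candidate set may itself be exponentially large in
$d$.
\end{remark}

\begin{remark}
The inner maps must be known, and the $w_y$ need not be splines. The results concern the
superpositions themselves and not the smoothed KB-splines of \cite{LS21}. They do not say which
classical functions have H\"older outer functions.
\end{remark}

\end{document}
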